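# Compressive tensor principal component pursuit with dependent corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-rank tensor and a sparse tensor from the projection of their sum onto a uniformly random subspace, using the convex program based on the t-SVD. The existing guarantee requires independent error locations and signs. We replace this requirement by a one-sided tail bound: each fixed set $A$ of entries is more than a $\rho$-fraction corrupted with probability at most $Ne^{-|A|/D}$, where $N=n_1n_2n_3$. This allows, for example, clusters of any shape with about $D$ entries each.

For $\rho<1/2$ and arbitrary error values, we prove exact recovery of a $\mu$-incoherent tensor of rank up to order $\min(n_1,n_2)n_3/(\mu D\log N)$, from an explicit number of measurements. Examples with square slices show that the rank bound is order-optimal for any decoder. They also show that the measurement bound is order-optimal for this program when $D$ exceeds a constant and $n_1\ge\log N$. With random signs and $D\ge1$, every $\rho<1$ is allowed under a rank bound of the same order, and the measurement threshold is that of $\ell_1$ minimization up to $\varepsilon N$.

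## 1. Introduction

Robust principal component analysis splits a matrix into a low-rank part and a sparse part by convex programming [2]. The t-SVD [3] carries this method over to third order tensors [4]. When $\mathcal L_0+\mathcal S_0\in\mathbb R^{n_1\times n_2\times n_3}$ is seen only through its projection onto a subspace $Q$, the corresponding program is Tensor Compressive Principal Component Pursuit (TCPCP):

$$\min_{\mathcal L,\mathcal S}\ \|\mathcal L\|_*+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad \mathcal P_Q(\mathcal L+\mathcal S)=\mathcal P_Q(\mathcal L_0+\mathcal S_0).\tag{1}$$

The theory of (1) assumes that entries are corrupted independently. Its usual applications violate this assumption. A moving object covers neighbouring pixels in consecutive frames, and a damaged pixel is damaged in every colour channel. Worst-case results allow such patterns, but the fraction of errors they tolerate decreases with the rank.

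This paper shows that independence is unnecessary. It is enough that no fixed region is likely to be heavily corrupted. One parameter $D$ measures the strength of the dependence. The admissible rank is divided by $D$, while the admissible fraction of errors stays constant. The errors may also depend on $Q$.

### A. Related Work

*1) Compressive Principal Component Pursuit*

The closest result is that of Sun, Yue, Wang and Lin [1, Theorem 3.1], which extends the matrix theorem of Wright, Ganesh, Min and Ma [5]. It takes $n_1=n_2=n$ and $\lambda=1/\sqrt{nn_3}$. Entries are corrupted independently with a small probability $p$, the signs are random, and $Q$ is Haar distributed and independent of the errors. A $\mu$-incoherent tensor of tubal rank $r$ is then recovered if

$$r\le \frac{c\,nn_3}{\mu\log^2(nn_3)},\qquad \dim Q\ge C\,(rnn_3+pN)\log^2(nn_3).\tag{2}$$

Corollary 3.1 below contains this theorem and weakens both conditions. For matrices, Tanner and Vary [6] allow arbitrary supports, but only of density $O((\mu r)^{-2})$.

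*2) Models for the Support*

With full observations, uniformly random supports may have constant density [2], [4], and any density below one if the signs are random [7]. Deterministic supports are treated in [8], [9], and for tensors in [10]. In the matrix case these allow a fraction $O(1/(\mu r))$ of each row and column. Chen, Jalali, Sanghavi and Caramanis [11] allow the union of an independent support and a deterministic one, a formulation we borrow. For matrix completion from uniform samples, a single logarithm was recently shown to suffice [12].

We know of no earlier guarantee for general dependent supports of constant density at nearly linear rank, even for fully observed matrices.

*3) Sources of the Method*

We use no dual certificate. We bound the $\ell_1$ mass that a perturbation can place on the support, in the spirit of the $\ell_1$ sampling theorems of [13], [14]. The symmetrization argument of [14] needs independence, so we replace it by a one-sided comparison inequality (Theorem 4.2).

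That inequality rests on Talagrand's majorizing measure theorem and the standard device of truncating the links of a chain [15]. The additional step is to make the chain increasing, so that lower tails are never needed. The measurements are handled by Gordon's theorem [16], with width estimates in the style of [17], [18].

### B. Organization of the Paper

Section 2 fixes notation and defines the support model. Section 3 states the results and Section 4 proves them, with supporting arguments in the appendices. Section 5 gives lower bounds and Section 6 concludes.

## 2. Notations and Preliminaries

Put $N=n_1n_2n_3\ge3$, $n_{(1)}=\max(n_1,n_2)$, $n_{(2)}=\min(n_1,n_2)$ and

$$\nu=n_3\,(n_{(1)}+\log N).$$

Thus $\nu\le 2n_{(1)}n_3$ whenever $n_{(1)}\ge\log N$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

Inner products and the norms $\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ are entrywise. For an index $a$, $\mathfrak e_a$ is the unit tensor at $a$. For an index set $A$, $\mathcal P_A$ is the coordinate projection. The tensor $\mathcal G$ has independent standard Gaussian entries, and $w(F)=\mathbb E\sup_{f\in F}\langle\mathcal G,f\rangle$ is the Gaussian width of a set $F$. Any lower bound required of $\dim Q$ counts as satisfied when $Q$ is the whole space.

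**Definition 2.1.** *(Tensor norms [4])* Let $\bar A^{(q)}$, $q\in\mathbb Z_{n_3}$, be the frontal slices of the discrete Fourier transform of $\mathcal A$ along the third mode. Then

$$\|\mathcal A\|_*=\frac1{n_3}\sum_q\|\bar A^{(q)}\|_*,\qquad \|\mathcal A\|=\max_q\|\bar A^{(q)}\|.$$

These norms are dual to each other, and $\|\mathcal A\|_F\le\sqrt{n_3}\|\mathcal A\|_*$. The block circulant matrix $\mathtt{bcirc}(\mathcal A)$ formed from the frontal slices is unitarily equivalent to $\bigoplus_q\bar A^{(q)}$.

Throughout, $\mathcal L_0\neq0$ is deterministic. Fix singular value decompositions $\bar L_0^{(q)}=U_q\Lambda_qV_q^*$, where $U_q,V_q$ have $r_q$ orthonormal columns and the factors at $q$ and $-q$ are complex conjugates. Zero singular values are allowed. The *rank* is $r=n_3^{-1}\sum_qr_q$. It is the tubal rank if one uses the skinny t-SVD, as in [1]. It is the average rank if zero singular values are discarded.

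Let $\mathcal E$ have Fourier slices $U_qV_q^*$. Let $T$ be the space of real tensors $\mathcal A$ with $(I-U_qU_q^*)\bar A^{(q)}(I-V_qV_q^*)=0$ for all $q$.

**Definition 2.2.** *(Incoherence [1], [4])* $\mathcal L_0$ is $\mu$-incoherent if, for all $i,j$,

$$\frac1{n_3}\sum_q\|U_q^*e_i\|^2\le\frac{\mu r}{n_1n_3},\qquad \frac1{n_3}\sum_q\|V_q^*e_j\|^2\le\frac{\mu r}{n_2n_3},\qquad \|\mathcal E\|_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}.$$

Summing over $i$ shows that $\mu\ge n_3$ in this normalization. Put $\theta=\mu r/(n_{(2)}n_3)$. By Parseval's identity, $\|\mathcal P_T\mathfrak e_{ijk}\|_F^2$ is at most the sum of the first two left sides above. Using also $r\ge1/n_3$, we have

$$\|\mathcal P_T\mathfrak e_a\|_F^2\le2\theta,\qquad \dim T\le2r\nu,\qquad \|\mathcal E\|_F^2=r,\qquad r\nu\ge\log N.\tag{3}$$

**Definition 2.3.** *(Dispersed set)* Let $0<\rho<1$ and $D>0$. A random index set $\Omega$ is $(\rho,D)$-dispersed if every fixed index set $A$ satisfies

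$$\mathbb P\big[\,|\Omega\cap A|>\rho|A|\,\big]\le Ne^{-|A|/D}.\tag{4}$$

The condition weakens as $D$ grows, and it is void for $|A|\le D\log N$. Any subset of a dispersed set is dispersed, however it is chosen.

## 3. Main Result

**Theorem 3.1.** *Fix $\rho<1/2$. There are positive constants $c_r,c_\lambda,C_{meas}$, depending only on $\rho$, for which the following holds. Let $\Omega$ be $(\rho,D)$-dispersed and let $\mathcal L_0$ be $\mu$-incoherent. Suppose that*

$$r\le\frac{c_r\,n_{(2)}n_3}{\mu D\log N},\qquad \lambda=\frac{c_\lambda}{\sqrt{D\nu}}.\tag{5}$$

*Given $s\ge0$, put $\bar s=s+Dr\nu$. Let $Q$ be a Haar distributed subspace, not necessarily independent of $\Omega$, with*

$$\dim Q\ge C_{meas}\,\bar s\left(\frac1D+\log\Big(e+\frac N{\bar s}\Big)\right).\tag{6}$$

*Then, with probability at least $1-N^{-10}$, the pair $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1), simultaneously for all $\mathcal S_0$ supported in $\Omega$ with at most $s$ nonzero entries.*

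*The same holds if, among these entries, up to $d=c_\lambda\min(1/\theta,\sqrt{D\nu})$ in each horizontal and each lateral slice lie at arbitrary positions outside $\Omega$.*

The next proposition lists some dispersed sets. It collects standard Chernoff arguments [19], [20]. For $0<p<\rho$, let

$$h(\rho,p)=\rho\log(\rho/p)-\rho+p>0.$$

For fixed $\rho$ and $p\le\rho/2$, this is of order $\log(1/p)$.

**Proposition 3.1.** *In each of the following cases, $\Omega$ is $(\rho,D)$-dispersed with $D=K/h(\rho,p)$. Moreover, $|\Omega|\le2pN+10K\log N$ with probability at least $1-N^{-10}$.*

*(a) $\mathbb P[A\subset\Omega]\le p^{|A|}$ for every $A$, and $K=1$.*

*(b) $\Omega$ is a union of independent random sets $O_j$, of any shape, with $|O_j|\le K$ and $\sum_j\mathbb P[a\in O_j]\le p$ for every index $a$.*

*(c) The indices split into $K$ classes. Within each class the events $\{a\in\Omega\}$ are independent and have probability at most $p$. Different classes may be coupled arbitrarily.*

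*Proof.* We claim that for every $A$ and $u\ge0$,

$$\mathbb E\,e^{u|\Omega\cap A|/K}\le\exp\big((e^u-1)\,p|A|/K\big).$$

In case (a), expand $\prod_{a\in A}(1+(e^u-1)1_{a\in\Omega})$. In case (b), apply $e^{ux}\le1+(e^u-1)x$ to the independent variables $x=|O_j\cap A|/K\in[0,1]$. In case (c), use Hölder's inequality over the classes and then case (a). Markov's inequality with $u=\log(\rho/p)$ gives (4). Taking $u=1$ and $A$ the whole index set gives the bound on $|\Omega|$. $\square$

Case (a) includes independent and negatively associated errors. Case (b) describes independent objects that each occupy at most $K$ entries in space and time. For fixed $p<1/2$, the rank bound loses only a factor of order $K$.

At such densities the dependence costs no measurements. Indeed, if $n_{(1)}\ge\log N$, then (5) gives $Dr\nu\le2c_rN/\log N$. So for $D\ge1$ and $N/\log N\le s\le N$, condition (6) asks for $O(s\log(eN/s))$ measurements, whatever $D$ is.

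**Corollary 3.1.** *Let $\mathcal L_0$ be $\mu$-incoherent and $Q$ Haar distributed. Suppose the support of $\mathcal S_0$ satisfies (a), with $p$ below a small absolute constant. The signs and magnitudes are arbitrary. Then (1) recovers $(\mathcal L_0,\mathcal S_0)$ with probability at least $1-2N^{-10}$ in each of the following cases.*

*(i) $n_1=n_2=n\ge\log N$, $\lambda=1/\sqrt{nn_3}$, and*

$$r\le\frac{c\,nn_3}{\mu\log N},\qquad \dim Q\ge C(rnn_3+pN)\log\Big(e+\frac{N}{rnn_3+pN}\Big).$$

*(ii) $\lambda=c_\lambda\sqrt{h(1/4,p)/\nu}$, and*

$$r\le\frac{c\,n_{(2)}n_3\log(1/p)}{\mu\log N},\qquad \dim Q\ge C\big(r\nu+(pN+\log N)\log(1/p)\big).$$

*Proof.* Apply Theorem 3.1 with $\rho=1/4$ and $s=2pN+10\log N$. For (i), take $D=c_\lambda^2nn_3/\nu\in[c_\lambda^2/2,c_\lambda^2]$, which exceeds $1/h(1/4,p)$ for small $p$. For (ii), take $D=1/h(1/4,p)$ and use $N/\bar s\le1/p$. $\square$

The rank condition in (2) forces $n\ge\log N$, because there $r\ge1$ and $\mu\ge n_3$. Hence (i) contains the theorem of [1], with the same weight $\lambda$.

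For random signs we can allow denser errors and locate the threshold. With $g$ standard Gaussian, let

$$\psi(x)=\inf_{\beta\ge0}\Big\{x(1+\beta^2)+(1-x)\,\mathbb E(|g|-\beta)_+^2\Big\}.$$

This is the Donoho–Tanner curve for $\ell_1$ minimization [18], [21].

**Theorem 3.2.** *Fix $\rho<1$ and $0<\varepsilon<1$. There are $c_r,c_\lambda>0$, depending only on $\rho$ and $\varepsilon$, for which the following holds. Let $D\ge1$, let $\mathcal L_0$ be $\mu$-incoherent, and assume (5). Let the support $\Omega$ of $\mathcal S_0$ be $(\rho,D)$-dispersed. Given $\Omega$, let the signs be independent and symmetric. Let $Q$ be Haar distributed and independent of $\operatorname{sign}(\mathcal S_0)$. Then, outside an event of probability $N^{-10}+Ce^{-c\varepsilon^2N}$:*

*(i) if $\dim Q\ge(\psi(|\Omega|/N)+\varepsilon)N$, then $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1);*

*(ii) if $\dim Q\le(\psi(|\Omega|/N)-\varepsilon)N$, then it is not.*

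Up to $\varepsilon N$, the threshold therefore depends on the support only through its size.

## 4. Proof of the Main Result

We show that any perturbation that does not increase the objective lies in a fixed cone. This step involves $\Omega$ but not $Q$. Separately, we show that $Q^\perp$ misses the cone, which involves $Q$ but not $\Omega$.

### A. Optimality Condition for TCPCP Problem

For a pair of tensors $(\mathcal H_1,\mathcal H_2)$, we always write

$$\mathcal H=\mathcal H_1+\mathcal H_2,\qquad J=\|\mathcal P_{T^\perp}\mathcal H_1\|_*+\lambda\|\mathcal H_2\|_1.$$

Let $\Sigma=\operatorname{sign}(\mathcal S_0)$ and let $\Omega_0$ be its support.

**Definition 4.1.** The pair $(\mathcal H_1,\mathcal H_2)$ is *critical* if

$$J\le\lambda\|\mathcal P_{\Omega_0}\mathcal H_2\|_1-\lambda\langle\Sigma,\mathcal H_2\rangle-\langle\mathcal E,\mathcal H_1\rangle.\tag{7}$$

**Lemma 4.1.** *Suppose that, for some finite $B$, every critical pair satisfies $J\le B\|\mathcal H\|_F$. Suppose also that no critical pair has $\mathcal H\in Q^\perp\setminus\{0\}$. Then $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1).*

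We will repeatedly use the identity

$$\mathcal H_1=\mathcal P_{T^\perp}\mathcal H_1-\mathcal P_T\mathcal H_2+\mathcal P_T\mathcal H.\tag{8}$$

For every tensor $\mathcal X$, it gives

$$|\langle\mathcal X,\mathcal H_1\rangle|\le\big(\|\mathcal X\|+\lambda^{-1}\|\mathcal P_T\mathcal X\|_\infty\big)J+\|\mathcal P_T\mathcal X\|_F\|\mathcal H\|_F.\tag{9}$$

From $\mathcal H_1=\mathcal H-\mathcal H_2$ we also get

$$|\langle\mathcal E,\mathcal H_1\rangle|\le\lambda^{-1}\|\mathcal E\|_\infty J+\sqrt r\,\|\mathcal H\|_F.\tag{10}$$

**Lemma 4.2.** *Let $\mathcal X$ be a random tensor with $\mathbb Ee^{\langle\mathcal X,\mathcal A\rangle}\le e^{\|\mathcal A\|_F^2/2}$ for all $\mathcal A$. Then the bounds*

$$\|\mathcal X\|\le C\sqrt\nu,\qquad \|\mathcal P_T\mathcal X\|_\infty\le C\sqrt{\theta\log N},\qquad \|\mathcal P_T\mathcal X\|_F\le C\sqrt{r\nu}$$

*hold in expectation, and also with probability at least $1-N^{-12}$.*

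Both lemmas are proved in Appendix A. Let $\mathcal G_\beta$ denote $\mathcal G$ with its entries clipped to $[-\beta,\beta]$. Lemma 4.2 applies to $\mathcal G$, to $\mathcal G_\beta$, to tensors of independent symmetric signs, and to their restrictions to fixed index sets.

### B. Upgrade

The next theorem passes from full to compressive observations. It plays the part of the certificate upgrade in [1], [5].

**Theorem 4.1.** *Let $B\ge\sqrt r$ and $b=B^2/\lambda^2$. Let $Q$ be Haar distributed with*

$$\dim Q\ge C\,b\,\big(\lambda^2\nu+\theta\log N+\log(e+N/b)\big).$$

*Then, with probability at least $1-N^{-12}$, no pair with $J\le B\|\mathcal H\|_F$ has $\mathcal H\in Q^\perp\setminus\{0\}$.*

The proof is in Appendix B.

### C. Inequalities for Dispersed Supports

The main tool extends (4) from one set at a time to a whole family of nonnegative weights.

**Theorem 4.2.** *(One-sided comparison) Let $\Omega$ be $(\rho,D)$-dispersed. Let $F\subset[0,\infty)^N$ be a fixed nonempty set whose elements have Euclidean norm at most $R$. With probability at least $1-N^{-12}$,*

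$$\sum_{a\in\Omega}f_a\le\rho\sum_af_a+C\sqrt D\,\big(w(F)+R\sqrt{\log N}\big)\qquad\text{for all }f\in F.$$

Applying it to soft-thresholded perturbations gives the estimate we need.

**Proposition 4.1.** *Let $\Omega$ be $(\rho,D)$-dispersed. Let $0<\eta\le1$, $s,d\ge0$ and $\kappa=\sqrt{r+\lambda^2s}$. Suppose that*

$$D\lambda^2\nu\le\eta^2,\qquad D\theta\log N\le\eta^2,\qquad d\max(\theta,\lambda)\le\eta.\tag{11}$$

*With probability at least $1-N^{-12}$,*

$$\lambda\|\mathcal P_{\Omega_0}\mathcal H_2\|_1\le\rho J+C(\eta J+\kappa\|\mathcal H\|_F)\tag{12}$$

*for all pairs and all sets $\Omega_0$ of size at most $s$ that have at most $d$ elements outside $\Omega$ in each horizontal and lateral slice.*

Both statements are proved in Appendix C.

### D. Proof of Theorem 3.1

*(i) Parameters.* For an $\eta\in(0,1]$ to be chosen, set $c_\lambda=\eta$ and $c_r=\eta^4/2$. Then (11) holds. Since $\nu\le2n_{(1)}n_3\log N$,

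$$\|\mathcal E\|_\infty^2\le\frac{\theta}{n_{(1)}n_3}\le\frac{2c_r}{D\nu}=\eta^2\lambda^2.\tag{13}$$

*(ii) Critical pairs.* Work on the event of Proposition 4.1. By (7), (10), (12) and (13), every critical pair of every admissible $\mathcal S_0$ satisfies

$$J\le2\lambda\|\mathcal P_{\Omega_0}\mathcal H_2\|_1+|\langle\mathcal E,\mathcal H_1\rangle|\le2\rho J+C_1(\eta J+\kappa\|\mathcal H\|_F),$$

where $C_1\ge1$ is absolute. Choose $\eta=(1-2\rho)/(2C_1)$. Then $J\le B\|\mathcal H\|_F$ with $B=\kappa/\eta\ge\sqrt r$.

*(iii) Upgrade.* We have $b=B^2/\lambda^2=\eta^{-2}(s+Dr\nu/\eta^2)$, so $\bar s\le b\le\eta^{-4}\bar s$. By (11), $\lambda^2\nu+\theta\log N\le2/D$. Hence (6), with $C_{meas}=C\eta^{-4}$, implies the hypothesis of Theorem 4.1.

*(iv) Probability.* Each of the two events fails with probability at most $N^{-12}$, whatever the joint law of $\Omega$ and $Q$. On their intersection, Lemma 4.1 applies to every admissible $\mathcal S_0$. $\square$

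### E. Proof of Theorem 3.2

*(i) Critical pairs.* Again set $c_\lambda=\eta$ and $c_r=\eta^4/2$. By (13), $r=\|\mathcal E\|_F^2\le\eta^2\lambda^2N$. As $D\ge1$, the quantities $\lambda\sqrt\nu$, $\sqrt{\theta\log N}$ and $\sqrt{r\nu/N}$ are all at most $\eta$.

Write $M=J+\lambda\sqrt N\|\mathcal H\|_F$. Apply Lemma 4.2 to $\Sigma$ given $\Omega$, and Proposition 4.1 with $s=N$ and $d=0$. By (9), (10) and (12), with probability at least $1-2N^{-12}$ all pairs satisfy

$$|\langle\mathcal E,\mathcal H_1\rangle|+\lambda|\langle\Sigma,\mathcal H_1\rangle|\le C\eta M,\qquad \lambda\|\mathcal P_\Omega\mathcal H_2\|_1\le(\rho+C\eta)J+C\lambda\sqrt N\|\mathcal H\|_F.\tag{14}$$

Fix such a $\Sigma$. Insert (14) and $-\langle\Sigma,\mathcal H_2\rangle\le|\langle\Sigma,\mathcal H_1\rangle|+\sqrt N\|\mathcal H\|_F$ into (7). For $\eta\le c(1-\rho)$, every critical pair then satisfies

$$M\le C(1-\rho)^{-1}\lambda\sqrt N\,\|\mathcal H\|_F.\tag{15}$$

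*(ii) Width.* Let $F$ be the set of unit tensors $\mathcal H$ that arise from critical pairs. If $F$ is empty, Lemma 4.1 already applies. Otherwise put $x=|\Omega|/N$.

We have $\mathbb E(|g|-\beta)_+^2\le e^{-\beta^2/2}$ (see Appendix B). So some $\beta\le\sqrt{2\log(4/\varepsilon)}$ attains the infimum defining $\psi(x)$ to within $\varepsilon/4$. For $\mathcal Z=\beta\Sigma+\mathcal P_{\Omega^c}\mathcal G_\beta$, this means

$$\mathbb E\|\mathcal G-\mathcal Z\|_F^2\le(\psi(x)+\varepsilon/4)N.$$

By (7), every critical pair satisfies

$$\lambda\langle\mathcal Z,\mathcal H_2\rangle\le\beta\lambda\big(\langle\Sigma,\mathcal H_2\rangle+\|\mathcal P_{\Omega^c}\mathcal H_2\|_1\big)\le\beta|\langle\mathcal E,\mathcal H_1\rangle|.$$

Bound this term and $\beta\langle\Sigma,\mathcal H_1\rangle$ by (14). Bound $\langle\mathcal P_{\Omega^c}\mathcal G_\beta,\mathcal H_1\rangle$ by (9) and Lemma 4.2. Together with (15), this gives

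$$w(F)\le\mathbb E\|\mathcal G-\mathcal Z\|_F+\mathbb E\sup_{\mathcal H\in F}\langle\mathcal Z,\mathcal H\rangle\le\sqrt{(\psi(x)+\varepsilon/4)N}+\frac{C(1+\beta)\eta}{1-\rho}\sqrt N.$$

Choose $\eta$, depending only on $\rho$ and $\varepsilon$, so that the last term is at most $\varepsilon\sqrt N/8$. If $N\ge\dim Q\ge(\psi(x)+\varepsilon)N$, then $\sqrt{\dim Q}-w(F)\ge\varepsilon\sqrt N/4$. Gordon's theorem, stated in Appendix B, and Lemma 4.1 prove the first assertion.

*(iii) Failure.* If $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1), then $\mathcal S_0$ is the unique $\ell_1$ minimizer given $\mathcal P_Q\mathcal S_0$. This property depends only on $\Sigma$ and $Q$. By [18, Theorem II and Proposition 4.5], it has probability at most $Ce^{-cu^2}$ when $\dim Q\le N\psi(x)-u\sqrt N$. Take $u=\varepsilon\sqrt N$. $\square$

## 5. Sharpness of the Conditions

With arbitrary values, $\rho$ cannot exceed $1/2$. A Bernoulli$(1/2)$ set is dispersed for every $\rho>1/2$. For two distinct incoherent tensors $\mathcal L,\mathcal L'$, the law of $\mathcal P_{\Omega^c}\mathcal L+\mathcal P_\Omega\mathcal L'$ is then unchanged when they are exchanged, so no decoder can tell them apart.

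The next theorem treats (5) and (6). Its first part adapts the coupon collector argument of Candès and Tao [22].

**Theorem 5.1.** *Fix $\rho<1/2$, let $n_1=n_2=n$, and let $K$ be a positive integer. Constants here may depend on $\rho$.*

*(i) Let $N^{-1/4}\le p\le\rho/2$, $D=K/h(\rho,p)$ and $\ell=K\lfloor\log N/(4\log(1/p))\rfloor$. For every integer $1\le r\le n/\ell$, there are a $(\rho,D)$-dispersed set $\Omega$ and a value $\mu$ with*

$$r\le\frac{C\,nn_3}{\mu D\log N}$$

*such that the following holds. Every decoder, even one that sees all of $\mathcal L_0+\mathcal S_0$, fails with probability at least $1-e^{-N^{1/4}}$ on some $\mu$-incoherent $\mathcal L_0$ of tubal rank $r$, with $\mathcal S_0=-\mathcal P_\Omega\mathcal L_0$.*

*(ii) Let $n\ge\log N$, $D=K/h(\rho,\rho/2)$ and $s=\rho bKnn_3$ for an integer $1\le b\le n/K$. Let $\mathcal L_0\ne0$ be any tensor, $r$ its average rank, and $\bar s=s+Dr\nu$. There is a $(\rho,D)$-dispersed set $\Omega$ with the following property. Let $\mathcal S_0$ be its indicator, and let $Q$ be an independent Haar subspace with*

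$$\dim Q\le c_0\min\{N,\ \bar s\log(e+N/\bar s)\},$$

*where $c_0>0$ is a small constant. Then, with probability at least $1-Ce^{-cnn_3}$, we have $|\Omega|\le s$ and $(\mathcal L_0,\mathcal S_0)$ solves (1) for no $\lambda>0$.*

*Proof of (i).* There is a real vector $z\in\mathbb R^{n_3}$ whose Fourier coefficients have modulus one and with $\|z\|_\infty\le C/\sqrt{n_3}$. To construct it, take $\hat z_q=e^{\pi iq^2/n_3}$ for $0\le q<n_3/2$, extend by conjugate symmetry, and put $\hat z_{n_3/2}=1$ if $n_3$ is even. By van der Corput's second derivative test, a sum of at most $n_3$ consecutive terms $e^{2\pi i\varphi(q)}$ with $\varphi''=1/n_3$ is $O(\sqrt{n_3})$. This gives the bound on $\|z\|_\infty$.

Let the columns of $U$ be the normalized indicators of $r$ disjoint row sets $I_1,\dots,I_r$ of size $\ell$. Let $V$ consist of $r$ columns of the discrete cosine matrix, so its entries are at most $\sqrt{2/n}$ in absolute value. The tensor with entries $(UV^*)_{ij}z_k$ is $(\mu/2)$-incoherent for $\mu=Cnn_3/(r\ell)$. Since $\ell\ge cD\log N$, the stated bound on $r$ holds.

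Call the sets $I_t\times\{j\}\times\{k\}$ *segments*. Form $\mathcal L_0$ by adding to each segment an independent constant, uniform on a short interval around zero. Every Fourier slice keeps rank $r$, so $\mathcal L_0$ is $\mu$-incoherent by continuity.

Cut each segment into pieces of size $K$, and put each piece in $\Omega$ independently with probability $p$. Proposition 3.1(b) shows that $\Omega$ is dispersed. There are $rnn_3\ge\sqrt N$ segments, and each lies wholly in $\Omega$ with probability $p^{\ell/K}\ge N^{-1/4}$. So some segment does, except with probability $e^{-N^{1/4}}$.

The data $\mathcal P_{\Omega^c}\mathcal L_0$ are then independent of the constant added to that segment, and any decoder fails almost surely. Averaging over the added constants yields a fixed $\mathcal L_0$ as claimed.

*Proof of (ii).* Take $b$ disjoint row sets $I_1,\dots,I_b$ of size $K$. Put each set $I_t\times\{j\}\times\{k\}$ in $\Omega$ independently with probability $\rho/2$. Again $\Omega$ is dispersed.

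Let $\mathcal S_1$ be the part of $\mathcal S_0$ in the rows $I_1$, and let $s_1$ be its number of nonzero entries. By Chernoff's bound, $s/4\le|\Omega|\le s$ and $s_1\ge\rho Knn_3/4$, except with probability $Ce^{-cnn_3}$.

Enlarging $Q$ preserves optimality. We may therefore assume that $m=\dim Q$ is the largest integer allowed, and that $m\le N/2$. Realize $Q$ as the row space of a standard Gaussian $m\times N$ matrix $G$.

We use the $\ell_1$ quotient property [23, Chapter 11]. With probability at least $1-e^{-cm}$, every $y\in\mathbb R^m$ equals $Gx$ for some $x$ with $\|x\|_1\le C\|y\|_2/\sqrt{\log(eN/m)}$. Also, for fixed $\mathcal A$, $\|G\mathcal A\|_2\le2\sqrt m\|\mathcal A\|_F$ except with probability $e^{-m/2}$. Put $m_*=m/\log(eN/m)$. On these events there are tensors $\mathcal X,\mathcal X'$ with

$$G\mathcal X=G\mathcal E,\quad\|\mathcal X\|_1\le C\sqrt{rm_*},\qquad G\mathcal X'=G\mathcal S_0,\quad\|\mathcal X'\|_1\le C\sqrt{|\Omega|m_*}.$$

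Suppose that $(\mathcal L_0,\mathcal S_0)$ is optimal for some $\lambda$. Compare it with three feasible points.

1. The point $(\mathcal L_0+\mathcal S_1,\mathcal S_0-\mathcal S_1)$. As $\mathcal S_1$ has tubal rank one, $\lambda s_1\le\|\mathcal S_1\|_*\le\|\mathcal S_1\|_F=\sqrt{s_1}$. Hence $\lambda^{-2}\ge s_1\ge cD\nu$.
2. The point $(\mathcal L_0-t\mathcal E,\mathcal S_0+t\mathcal X)$ for small $t>0$. The nuclear norm drops by $tr$, so $r\le\lambda\|\mathcal X\|_1$. Hence $r/\lambda^2\le Cm_*$.
3. The point $(\mathcal L_0,\mathcal X')$. This gives $|\Omega|\le\|\mathcal X'\|_1$, hence $|\Omega|\le Cm_*$.

Together these give $\bar s\le Cm_*$, with $C$ independent of $c_0$.

On the other hand, $m_*\le2c_0\bar s$. This is clear if $\bar s\ge N$. Otherwise put $y=N/\bar s>1$ and use $eN/m\ge ey/\log(e+y)\ge\sqrt{e+y}$. For small $c_0$ we have a contradiction. Finally, $m\ge cnn_3-1$, which gives the stated probability. $\square$

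## 6. Conclusion

TCPCP recovers an incoherent low-rank tensor under the tail condition (4), with no independence assumption on the errors. The rank bound is inversely proportional to $D$, and this loss is unavoidable.

The lower bounds of Section 5 are worst-case statements over dispersed supports, and the one on measurements concerns program (1) only. We have not determined whether another efficient decoder can remove the factor $D$ from $\bar s$ when the errors are very sparse.

## Appendix A. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* Let $(\mathcal L_0+\mathcal H_1,\mathcal S_0+\mathcal H_2)$ be feasible, with objective no larger than that of $(\mathcal L_0,\mathcal S_0)$. Let the Fourier slices of $\mathcal W$ be the partial isometries in the polar decompositions of those of $\mathcal P_{T^\perp}\mathcal H_1$. Then $\mathcal W\in T^\perp$ and $\|\mathcal E+\mathcal W\|\le1$, so

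$$\|\mathcal L_0+\mathcal H_1\|_*\ge\langle\mathcal E+\mathcal W,\mathcal L_0+\mathcal H_1\rangle=\|\mathcal L_0\|_*+\langle\mathcal E,\mathcal H_1\rangle+\|\mathcal P_{T^\perp}\mathcal H_1\|_*.$$

Similarly,

$$\|\mathcal S_0+\mathcal H_2\|_1\ge\|\mathcal S_0\|_1+\langle\Sigma,\mathcal H_2\rangle+\|\mathcal P_{\Omega_0^c}\mathcal H_2\|_1.$$

Thus the pair is critical. Feasibility gives $\mathcal H\in Q^\perp$, so $\mathcal H=0$. Then $J=0$, which forces $\mathcal H_2=0$ and hence $\mathcal H_1=0$. $\square$

*Proof of Lemma 4.2.* Consider $L\ge2$ linear forms $\langle\mathcal X,\mathcal A\rangle$ with $\|\mathcal A\|_F\le\sigma$. Their largest absolute value is at most $C\sigma\sqrt{\log L+\log N}$, both in expectation and with probability at least $1-N^{-13}$.

For complex unit vectors $u,v$, the form $\operatorname{Re}u^*\bar X^{(q)}v$ has $\sigma\le\sqrt{n_3}$. Using $1/4$-nets, $\|\mathcal X\|$ is at most twice the maximum of $n_39^{2(n_1+n_2)}$ such forms.

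By (3), $\|\mathcal P_T\mathcal X\|_\infty$ is the maximum of $2N$ forms with $\sigma\le\sqrt{2\theta}$. Using a $1/2$-net, $\|\mathcal P_T\mathcal X\|_F$ is at most twice the maximum of $5^{\dim T}$ forms with $\sigma=1$. Finally, $\dim T+\log N\le3r\nu$. $\square$

## Appendix B. Proof of Theorem 4.1

We use Gordon's theorem in the following form [16], [17]. If $F$ is a subset of the unit sphere, $u\ge0$, and $Q$ is Haar distributed with $\sqrt{\dim Q}\ge w(F)+1+u$, then $Q^\perp$ meets $F$ with probability at most $e^{-u^2/2}$.

For $\beta\ge0$,

$$\mathbb E(|g|-\beta)_+^2=\sqrt{2/\pi}\int_0^\infty u^2e^{-(u+\beta)^2/2}\,du\le e^{-\beta^2/2}.$$

Take $\beta^2=2\log(e+N/b)$, so that $\mathbb E\|\mathcal G-\mathcal G_\beta\|_F^2\le b$.

Let $F$ be the set of unit tensors $\mathcal H$ that arise from pairs with $J\le B$. For such a pair,

$$\langle\mathcal G,\mathcal H\rangle\le\|\mathcal G-\mathcal G_\beta\|_F+\beta\|\mathcal H_2\|_1+|\langle\mathcal G_\beta,\mathcal H_1\rangle|.$$

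Here $\|\mathcal H_2\|_1\le B/\lambda=\sqrt b$. By (9), Lemma 4.2 and $r\le B^2$,

$$w(F)\le C\sqrt b\,\big(\beta+\lambda\sqrt\nu+\sqrt{\theta\log N}\big).$$

Moreover, $b\lambda^2\nu\ge r\nu\ge\log N$. The hypothesis therefore allows $u=\sqrt{24\log N}$ in Gordon's theorem. $\square$

## Appendix C. Proofs of Theorem 4.2 and Proposition 4.1

*Proof of Theorem 4.2.* Put $X(v)=\sum_a(1_{a\in\Omega}-\rho)v_a$. This is linear in $v$, and $|X(v)|\le\|v\|_1$. We may assume that $F$ is finite, by exhausting a countable dense subset.

*(i) One nonnegative vector.* By (4),

$$\mathbb Ee^{X(1_A)/D}\le1+e^{|A|/D}\cdot Ne^{-|A|/D}\le N^2.$$

The function $v\mapsto\mathbb Ee^{X(v)/D}$ is convex, so the same bound holds on $[0,1]^N$. By scaling and Markov's inequality,

$$\mathbb P[X(v)>D\tau u]\le N^2e^{-u}\qquad\text{for }v\in[0,\tau]^N,\ u\ge0.\tag{16}$$

*(ii) A chain.* The majorizing measure theorem [15, Theorem 2.4.1] provides successively finer partitions of $F$. The $j$-th partition has at most $2^{2^j}$ cells, and the cells $F_j(f)$ containing $f$ satisfy

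$$\sum_{j\ge0}2^{j/2}\operatorname{diam}F_j(f)\le Cw(F)\qquad\text{for all }f\in F.$$

Choose $j_0$ with $\log N\le2^{j_0}<2\log N$. Since $F$ is finite, we may assume that all cells are singletons at some level $j_1>j_0$.

Fix one point in each cell. For $j>j_0$, let $\pi_j$ be the point fixed in $F_j(f)$, and let $\Delta_j=\operatorname{diam}F_j(f)$. Put $\pi_{j_0}=0$ and $\Delta_{j_0}=R$. Then $\pi_{j_1}=f$, $\Delta_{j_1}=0$, and

$$\|f-\pi_j\|_2\le\Delta_j,\qquad\|\pi_{j+1}-\pi_j\|_2\le\Delta_j,\qquad\gamma:=\sum_{j=j_0}^{j_1}2^{j/2}\Delta_j\le C\big(w(F)+R\sqrt{\log N}\big).$$

*(iii) An increasing chain.* The links $\pi_{j+1}-\pi_j$ have entries of both signs, so (16) does not apply to them. Set $\tau_j=\Delta_j/\sqrt{D2^j}$ and define, entrywise,

$$\phi_j=\max_{j_0\le i\le j}(\pi_i-\tau_i)_+,\qquad v_j=\min(\phi_{j+1}-\phi_j,\ 2\tau_j).$$

Then $\phi_{j_0}=0$ and $v_j\in[0,2\tau_j]^N$. Because $f\ge0$, $\pi_{j_1}=f$ and $\tau_{j_1}=0$,

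$$0\le\phi_{j_1}-f\le\sum_j(|\pi_j-f|-\tau_j)_+.$$

At an entry where $\phi_{j+1}>\phi_j$, we have $\phi_{j+1}\le\pi_{j+1}$ and $\phi_j\ge\pi_j-\tau_j$. Consequently, at every entry,

$$0\le\phi_{j+1}-\phi_j-v_j\le(|\pi_{j+1}-\pi_j|-\tau_j)_+.$$

Now use $(x-\tau)_+\le x^2/(4\tau)$. In the last two displays, each term on the right has $\ell_1$ norm at most $\Delta_j^2/(4\tau_j)=\frac14\sqrt D\,2^{j/2}\Delta_j$, and it vanishes if $\Delta_j=0$. Telescoping gives

$$\Big\|f-\sum_{j=j_0}^{j_1-1}v_j\Big\|_1\le\tfrac12\sqrt D\,\gamma.\tag{17}$$

*(iv) Union bound.* The pair $(v_j,\tau_j)$ is determined by the cell $F_{j+1}(f)$, so it takes at most $2^{2^{j+1}}$ values. Apply (16) to each, with $\tau=2\tau_j$ and $u=20\cdot2^j$. The total failure probability is at most

$$N^2\sum_{j\ge j_0}e^{-18\cdot2^j}\le N^{-12}.$$

Outside that event, $X(v_j)\le40\sqrt D\,2^{j/2}\Delta_j$ for all $j$ and $f$. With (17), this gives $X(f)\le41\sqrt D\,\gamma$. $\square$

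*Proof of Proposition 4.1.* We treat $\Omega_0\cap\Omega$ and $\Gamma=\Omega_0\setminus\Omega$ separately.

*(i) Entries in $\Omega$.* If $J=0$, then $\mathcal H_2=0$ and (12) is trivial. By homogeneity, we may thus restrict to pairs with

$$J+\kappa\|\mathcal H\|_F/\eta=1.$$

Let $F_0$ be the set of their first components. Using (9), Lemma 4.2 and $\|\mathcal H\|_F\le1/\sqrt r$, we get

$$w(F_0)\le C\big(\sqrt\nu+\lambda^{-1}\sqrt{\theta\log N}\big).$$

By (8), (3) and $r\ge1/n_3$, the elements of $F_0$ have norm at most $R=2\sqrt{n_3}+\sqrt{2\theta}/\lambda$. Hence (11) yields

$$\lambda\sqrt D\,\big(w(F_0)+R\sqrt{\log N}\big)\le C\eta.$$

Put $t=\eta\lambda/\kappa^2$. Let $F$ be the image of $F_0$ under the entrywise map $\mathcal H_1\mapsto f=(|\mathcal H_1|-t)_+$. This map fixes zero and is 1-Lipschitz. It therefore increases neither the norm nor, by the Sudakov–Fernique inequality, the width. By Theorem 4.2, with probability at least $1-N^{-12}$,

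$$\lambda\|\mathcal P_\Omega f\|_1\le\rho\lambda\|f\|_1+C\eta\qquad\text{for all }f\in F.$$

Entrywise, $f\le|\mathcal H_2|+(|\mathcal H|-t)_+$ and $|\mathcal H_2|\le f+t+|\mathcal H|$. Since $\|\mathcal H\|_F\le\eta/\kappa$ and $\lambda^2s\le\kappa^2$, it follows that

$$\lambda\|f\|_1\le J+\frac{\lambda\|\mathcal H\|_F^2}{4t}\le J+\frac\eta4,$$

$$\lambda\|\mathcal P_{\Omega_0\cap\Omega}\mathcal H_2\|_1\le\lambda\|\mathcal P_\Omega f\|_1+\lambda ts+\lambda\sqrt s\,\|\mathcal H\|_F\le\rho J+C\eta.$$

Under our normalization, $\eta=\eta J+\kappa\|\mathcal H\|_F$. This proves (12) for $\Omega_0\cap\Omega$.

*(ii) Entries outside $\Omega$.* Let $\mathcal X=\operatorname{sign}(\mathcal P_\Gamma\mathcal H_2)$ and $Y=\mathtt{bcirc}(\mathcal X)$. Every row and column of $Y$ has at most $d$ nonzero entries, so $\|\mathcal X\|=\|Y\|\le d$.

Let $P_U$ and $P_V$ be the block circulant orthogonal projections with Fourier blocks $U_qU_q^*$ and $V_qV_q^*$. Their diagonal entries are at most $\theta$. Hence all their entries have modulus at most $\theta$, and their rows have norm at most $\sqrt\theta$. Since

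$$\mathtt{bcirc}(\mathcal P_T\mathcal X)=P_UY+YP_V-P_UYP_V,$$

we obtain $\|\mathcal P_T\mathcal X\|_\infty\le3d\theta$, as in the matrix argument of [9]. Also $\|\mathcal X\|_F\le\sqrt s$. By (9) and (11),

$$\lambda\|\mathcal P_\Gamma\mathcal H_2\|_1=\lambda\langle\mathcal X,\mathcal H\rangle-\lambda\langle\mathcal X,\mathcal H_1\rangle\le4\eta J+2\kappa\|\mathcal H\|_F.$$

Adding this to (i) proves (12). $\square$
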